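# Level-triggered Sampling with Many Unequal Users: A Criterion for Order-2 Optimality and the Sharp Excess Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cooperative sequential spectrum sensing when an unbounded number of unequal secondary users share a fixed total message rate. Let $I_k$ be the Kullback–Leibler number of the $k$th user, with $\sum_k I_k<\infty$, and suppose that transmission times are chosen without knowledge of the target error probability $\alpha$. We show that order-2 asymptotic optimality is attainable if and only if $\sum_k\sqrt{I_k}<\infty$. It is then attained at any positive rate by one-bit level-triggered sampling with thresholds proportional to $I_k^{1/4}$. When the series diverges, we find the exact asymptotics of the minimum excess delay, averaged over an exponentially distributed $|\log\alpha|$. The minimum is over all event-triggered samplers, with messages of unlimited length, and all fusion rules. One-bit level-triggered sampling attains it. For energy detectors in the plane, the transition occurs at the free-space path-loss exponent, where every time-triggered scheme has asymptotically at least three times the optimum excess delay.

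## I. Introduction

In cooperative spectrum sensing, secondary users (SUs) report to a fusion center (FC), which decides whether a primary user is active. With access to all observations, the FC would apply the sequential probability ratio test (SPRT) [2]. Since the control channel carries only a few messages per unit time, it must accept some excess delay. A scheme is called order-2 asymptotically optimal if this excess stays bounded as the error probabilities vanish.

Under level-triggered sampling, an SU reports whenever its log-likelihood ratio (LLR) has moved by a threshold $\Delta$. Hussain [3] introduced the resulting test, and Fellouris and Moustakides [4] proved its order-2 optimality in continuous time. Yilmaz, Moustakides and Wang [1] brought the method to spectrum sensing in discrete time. They quantize the overshoot, and compare the scheme with uniform sampling at the same total message rate. Other treatments of the discrete-time problem appear in [5], [6].

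These order-2 results concern a fixed number $K$ of SUs. The bound in [1] contains the term $K\Delta/I$, where $I$ is the total Kullback–Leibler number. The bounds in [4], and in [7] for change detection, also grow at least linearly in the sum of the thresholds. In a radio network, however, most SUs are far from the primary user. Each contributes little information, yet ignoring any one of them costs a fixed fraction of the delay.

We therefore ask whether order-2 optimality survives when ever weaker SUs join the network and the total rate remains fixed. Theorem 1 gives a necessary and sufficient condition. When the condition fails, Theorem 2 gives the best possible mean excess delay with its exact constant. In this regime it solves asymptotically the joint optimization of sampling, stopping and decision rules that was set aside as too difficult in [1] and [4]. We know of no earlier result of either kind.

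Our analysis draws on remote estimation. For a single Wiener process, the constant $1/6$ of threshold sampling and its threefold advantage over periodic sampling are known [8]–[10]. The use of rearrangement to handle the information carried by silence comes from [11], [12], and the discounted problem is treated in [13]. Square-root allocations are classical in broadcast scheduling [14]. The additional difficulty in testing is that the FC chooses when to stop, and can favor moments at which its information is fresh. We show that this freedom has no effect on the leading term of the excess delay.

Section II states the problem, and Section III describes the scheme. Section IV contains the main theorems and the comparisons with earlier schemes. Section V concludes, and the longer proofs are in the appendices.

## II. Problem Formulation and Background

### A. Centralized Sensing

The SUs are indexed by $k=1,2,\dots$. Under each hypothesis $\mathsf H_0,\mathsf H_1$, the observations are independent across SUs and i.i.d. in discrete time. Let $l^k_t$ be the LLR of one observation, and put
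$$L^k_t=\sum_{j\le t}l^k_j,\qquad L_t=\sum_kL^k_t,\qquad I_k=\mathsf E_1[l^k_1]>0 .$$
We assume that
$$I=\sum_kI_k<\infty,\qquad \mathsf E_i|l^k_1|^3\le C I_k^{3/2},\quad i=0,1. \tag{1}$$
Then $L_t$ converges and is the global LLR. Throughout, $C$ is a constant that may depend on the network and may change from line to line. We write $a\asymp b$ when $a/b$ is bounded above and below by positive constants.

Let $\varphi(y)=e^{-y}-1+y$, so that $I_k=\mathsf E_1\varphi(l^k_1)$. For $s\in[0,1]$, let $M_k(s)=\mathsf E_1e^{-sl^k_1}$. Let $\mathsf Q_s$ be the law under which each observation of SU $k$ has density $e^{-sl^k_t}/M_k(s)$ with respect to $\mathsf P_1$. Thus $\mathsf Q_0=\mathsf P_1$ and $\mathsf Q_1=\mathsf P_0$. Taylor's formula, (1) and the bound $e^{-sl}\le1+e^{-l}$ give, uniformly in $k$ and $s$,
$$\begin{gathered}
\mathsf E^{\mathsf Q_s}l^k_1=O(I_k),\qquad \mathsf E^{\mathsf Q_s}(l^k_1)^2=2I_k+O(I_k^{3/2}),\\
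\mathsf E^{\mathsf Q_s}|l^k_1|^3=O(I_k^{3/2}),\qquad M_k(s)\le e^{-sI_k+Cs^2I_k}.
\end{gathered}\tag{2}$$

For $x>0$, let $\rho_x=\inf\{t:L_t\ge x\}$. Lorden's inequality [16] bounds the mean overshoot at $\rho_x$ by $\mathsf E_1[L_1^2]/I$. Also, $\sum_t\mathsf P_1(L_t\le1)<\infty$ by the Chernoff bound. Wald's identity and the strong Markov property therefore give
$$\begin{gathered}
\frac xI\le\mathsf E_1\rho_x\le\frac xI+C,\qquad \sum_{t\ge0}\mathsf P_1(L_t<x)\le\frac xI+C,\\
\sup_y\sum_{t\ge0}\mathsf P_1(y\le L_t\le y+1)\le C.
\end{gathered}\tag{3}$$

We require both error probabilities to be at most $\alpha=e^{-x}$. By Wald's information bound [2], the LLR of the data used by any such test has, at stopping, $\mathsf P_1$-mean at least
$$(1-e^{-x})x-\log2\ge x-2. \tag{4}$$
The SPRT with thresholds $\pm x$ meets the error constraints and stops by time $\rho_x$. Hence the optimum centralized delay under $\mathsf H_1$ is $x/I+O(1)$, uniformly in $x$.

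### B. Decentralized Schemes

A *sampler* specifies when each SU transmits and what it sends, as causal functions of that SU's observations and of a random seed shared with the FC. Messages may have any length, and the FC knows their times and senders. There is no feedback before the final decision. As in [1] for a fixed communication period, the transmission times do not depend on $\alpha$.

Let $N^k_t$ be the number of messages that SU $k$ sends up to time $t$ if it is never stopped, and let $N_t=\sum_kN^k_t$. The *rate* of the sampler is $\limsup_t\max_i\mathsf E_iN_t/t$.

For each $x$, the FC applies a sequential test $(\mathcal T_x,\delta_x)$ to the messages, with error probabilities at most $e^{-x}$. The *excess delay* $D(x)$ is $\mathsf E_1\mathcal T_x$ minus the optimum centralized delay. Thus
$$D(x)=\mathsf E_1\mathcal T_x-x/I+O(1). \tag{5}$$

### C. Examples

Let $\varrho_k\to0$ be the signal-to-noise ratio (SNR) of SU $k$. Two of the detectors in [1] have the following LLRs.

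*Gaussian detector.* Here $l^k_t=\frac{\varrho_k}{1+\varrho_k}Y-\log(1+\varrho_k)$, where $Y$ is exponential with mean $1$ under $\mathsf H_0$ and mean $1+\varrho_k$ under $\mathsf H_1$.

*Energy detector.* Here $l^k_t=\log\mathcal I_0(\sqrt{2\varrho_kY})-\varrho_k$, where $\mathcal I_0$ is the modified Bessel function. The variable $Y$ is $\chi^2_2$ under $\mathsf H_0$ and $\chi_2^2(2\varrho_k)$ under $\mathsf H_1$.

In both cases $|l^k_t|\le\varrho_k(1+Y)$ and $I_k\sim\varrho_k^2/2$. So (1) holds whenever $\sum_k\varrho_k^2<\infty$. In a planar network of constant density, the $k$th nearest SU is at a distance asymptotically proportional to $\sqrt k$. A path-loss exponent $\eta$ then gives $I_k\sim ck^{-\eta}$.

## III. Level-triggered Sampling with Unequal Thresholds

### A. Sampling at each SU

SU $k$ has its own threshold $\Delta_k$, and carries each overshoot forward to the next message. This device is known as level-crossing sampling with hysteresis; see, e.g., [15].

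> **Algorithm 1 (SU $k$).** Start with $q=0$. At each time $t$:
> 1. Set $q\leftarrow q+l^k_t$.
> 2. While $|q|\ge\Delta_k$, send the bit $b=\operatorname{sign}(q)$ and set $q\leftarrow q-b\Delta_k$.

Every bit counts as one message, even if several are sent at the same time. Let $\hat L^k_t$ be $\Delta_k$ times the sum of the bits sent so far. Then $L^k_t=\hat L^k_t+q^k_t$ with $|q^k_t|<\Delta_k$.

**Lemma 1.** *Under every $\mathsf Q_s$,*
$$\mathsf EN^k_t\le C\,t\,I_k(1+\Delta_k)/\Delta_k^2 .$$
*The same bound holds if $q$ is reset to zero after each message, as in [1].*

*Proof.* By (2), step 1 increases $\mathsf Eq^2$ by at most $CI_k(1+\Delta_k)$. Each message decreases $q^2$ by at least $\Delta_k^2$. ∎

### B. The Test at the FC

Let $\mathcal G^k_t$ be the history of the bits of SU $k$ and their times, and let $\mathcal G_t$ be the joint history. The LLR of $\mathcal G^k_t$ is
$$\Lambda^k_t=-\log\mathsf E_1[e^{-L^k_t}\mid\mathcal G^k_t]=\hat L^k_t-\log\mathsf E_1[e^{-q^k_t}\mid\mathcal G^k_t]. \tag{6}$$
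The last term is obtained by filtering the one-dimensional Markov chain $q^k_t$. An SU may also be switched off, in which case $\Lambda^k_t=0$.

The FC forms $\Lambda_t=\sum_k\Lambda^k_t$, stops when $|\Lambda_t|\ge x$, and decides according to the sign. Since $\Lambda_t$ is an LLR, both error probabilities are at most $e^{-x}$. The next lemma shows that the thresholds affect the delay through the sum of their *squares*.

**Lemma 2.** *If all SUs run Algorithm 1 and $S=\sum_k\Delta_k^2<\infty$, then*
$$\mathsf E_1\mathcal T_x\le x/I+C(1+S)\qquad\text{for all }x>0.$$
*The analogous bound holds under $\mathsf H_0$.*

*Proof.* By (6) and Hoeffding's lemma,
$$\mathsf E_1[e^{L^k_t-\Lambda^k_t}\mid\mathcal G^k_t]=\mathsf E_1[e^{q^k_t}\mid\mathcal G^k_t]\,\mathsf E_1[e^{-q^k_t}\mid\mathcal G^k_t]\le e^{\Delta_k^2}.$$
Independence and Fatou's lemma give $\mathsf E_1[e^{L_t-\Lambda_t}\mid\mathcal G_t]\le e^S$. We also have $\mathsf E_1[e^{\Lambda_t-L_t}\mid\mathcal G_t]=1$. Given $\mathcal G_t$, the event $|L_t-\Lambda_t|\le S+2$ thus has probability at least $1/2$. By (3),
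$$\sum_t\mathsf P_1(y\le\Lambda_t\le y+1)\le C(1+S)\quad\text{for every }y .$$
Moreover, $\mathsf P_1(L_t\ge x+S\mid\mathcal G_t)\le e^{\Lambda_t-x}$. Consequently
$$\begin{aligned}
\mathsf E_1\mathcal T_x\le\sum_t\mathsf P_1(\Lambda_t<x)&\le\sum_t\mathsf P_1(L_t<x+S)+\sum_t\mathsf E_1[e^{\Lambda_t-x};\Lambda_t<x]\\
&\le\frac{x+S}I+C+C(1+S)\sum_{j\ge0}e^{-j}.
\end{aligned}$$
Under $\mathsf H_0$, apply the same argument to $-L_t$ and $-\Lambda_t$. ∎

### C. Selection of the Thresholds

When $\sum_k\sqrt{I_k}<\infty$, we take
$$\Delta_k=\theta I_k^{1/4}, \tag{7}$$
where $\theta$ controls the rate.

Otherwise we design for a rate $R$ and a typical test duration $n$. For $z>0$, define
$$\nu(z)=\frac1{\cosh z-1},\qquad g(z)=1-\frac{z^2}2\nu(z),\qquad p(z)=\frac{z^2}2-z\tanh\frac z2 .$$
These will be a number of messages, a fraction of information withheld from the FC, and a price per message. Direct calculation gives
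$$V(z):=g(z)+p(z)\nu(z)=1-\frac z{\sinh z},\qquad V'=\nu p',\qquad g'=-p\nu'. \tag{8}$$
Thus $p$ increases from $0$ to $\infty$, while $g$ and $V$ increase from $0$ to $1$. Further,
$$g\asymp V\asymp\min(1,z^2),\qquad p\asymp\min(z^2,z^4),\qquad p\le z^4/24,\qquad \nu\le1/p. \tag{9}$$
As $z\to0$, we have $\nu\sim2/z^2$, $g\sim z^2/12$ and $p\sim z^4/24$.

By monotonicity and (9), there are unique $\lambda>0$ and $z_k>0$ such that
$$nI_k\,p(z_k)=\lambda\quad\text{for all }k,\qquad\sum_k\nu(z_k)=Rn. \tag{10}$$
We set
$$\Delta_k=z_k\sqrt{nI_k},\qquad F_n=F_n(R)=n\sum_kI_k\,g(z_k), \tag{11}$$
and switch off the SUs whose $z_k$ exceeds a large number $Z$. Only finitely many SUs remain active.

By (8), $z_k$ minimizes $nI_kg(z)+\lambda\nu(z)$. Hence $F_n$ is the minimum of $n\sum_kI_kg(z_k)$ over all sequences $(z_k)$ with $\sum_k\nu(z_k)\le Rn$.

## IV. Performance Analysis

When the excess delay is unbounded, a sampler must balance different values of $\alpha$. We weight them by giving $|\log\alpha|$ a memoryless distribution.

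**Definition 1.** A scheme is *order-2 asymptotically optimal* if its excess delay under each hypothesis stays bounded as $x\to\infty$.

Let $X$ be exponential with mean $In$, independent of the observations and the seed, and revealed only to the FC. The *optimum mean excess delay* $D^*_n(R)$ is the infimum of $\mathsf ED(X)$ over all samplers and all measurable families of tests, subject to
$$\mathsf E_iN_{\lfloor X/I\rfloor}\le Rn,\qquad i=0,1. \tag{12}$$

Constraint (12) limits the mean number of messages sent by the nominal decision time. It holds in particular when $\mathsf E_iN_t\le Rt$ for all $t$. The sampler may depend on $n$.

### A. Optimality of Level-triggered Sampling

**Theorem 1.** *Under (1), the following statements are equivalent.*

1. *$\sum_k\sqrt{I_k}<\infty$.*
2. *Some scheme of finite rate is order-2 asymptotically optimal.*
3. *For every $R>0$, the one-bit scheme of Section III, with thresholds (7) and $\theta$ large enough, has rate at most $R$ and is order-2 asymptotically optimal.*

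**Theorem 2.** *Assume (1) and $\sum_k\sqrt{I_k}=\infty$, and fix $R>0$. As $n\to\infty$, we have $F_n\to\infty$, $F_n=o(n)$ and*
$$D^*_n(R)=\frac{F_n(R)}I\,\{1+o(1)\}. \tag{13}$$
*This value is attained by the one-bit scheme of Section III, with thresholds (11) computed for a rate $R\{1-o(1)\}$ and with $Z\to\infty$ sufficiently slowly.*

*Proof of Theorem 2.* The properties of $F_n$ and the upper bound are proved in Appendix A. The lower bound is proved in Appendix B. ∎

*Proof of Theorem 1.* Assume statement 1. By Lemma 1, the thresholds (7) give a rate of at most
$$C\theta^{-2}\sum_kI_k^{1/2}+C\theta^{-1}\sum_kI_k^{3/4},$$
which is below $R$ for large $\theta$. Since $\sum_k\Delta_k^2<\infty$, Lemma 2 gives statement 3, which implies statement 2.

Assume statement 2. Then $\mathsf E_iN_t\le Rt$ for some $R$ and all $t$, so (12) holds for every $n$. Use the test for $\lceil x\rceil+x_0$ at level $x$, with $x_0$ a large constant. This shows that $D^*_n(R)$ is bounded. By Theorem 2, statement 1 holds. ∎

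*Remarks.*

- For the energy and Gaussian detectors, the criterion is $\sum_k\varrho_k<\infty$. Order-2 optimality at a finite rate is possible exactly when the total received SNR is finite.
- The averaging in Theorem 2 does not hide a much larger loss at particular values of $\alpha$. The constants in (3), and hence in Lemma 2, are uniform over subnetworks containing SU 1. Apply Lemma 2 to the active SUs for fixed $Z\ge1$, and use Lemma 3(a) below. This gives $D(x)=O\big((1+x/n)F_n\big)$ for every $x$.

### B. Comparisons

We specialize to the path-loss model of Section II-C. Recall that $n$ is the mean of $|\log\alpha|/I$.

**Corollary 1.** *Assume (1) and $I_k\sim ck^{-\eta}$ with $\eta>1$. Order-2 optimality at a finite rate is possible if and only if $\eta>2$. Otherwise,*
$$D^*_n(R)\sim\begin{cases}\dfrac{c\,(\log n)^2}{6RI},&\eta=2,\\[3mm] \dfrac{c\,\Gamma_\eta^{\,\eta}\;n^{2-\eta}}{(\eta-1)R^{\eta-1}I},&1<\eta<2,\end{cases}\qquad\Gamma_\eta=\int_0^\infty p(z)^{1/\eta}|\nu'(z)|\,dz .$$

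The next result concerns the two kinds of sampler compared in [1]. It allows them unquantized messages and any fusion rule.

**Corollary 2.** *In the setting of Corollary 1:*

1. *Level-triggered sampling with a fixed common threshold has $\mathsf ED(X)\ge n^{1/\eta-o(1)}$.*
2. *If $\eta=2$, every sampler that satisfies (12) and whose transmission times do not depend on the observations has $\mathsf ED(X)\ge\{3-o(1)\}D^*_n(R)$.*

*Proof.* Both corollaries are proved in Appendix C. ∎

A common threshold is therefore polynomially suboptimal for every $\eta>1$. In free space it costs at least $n^{1/2-o(1)}$, whereas unequal thresholds reduce the cost to order $(\log n)^2$. The simulations in [1] showed that one level-triggered bit can outperform infinitely many uniformly sampled bits. Corollary 2 proves this for the free-space network. Theorem 2 adds that longer messages cannot improve the leading term, whatever the trigger.

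## V. Conclusion

For unequal SUs sharing a fixed message rate, the summability of $\sqrt{I_k}$ decides whether order-2 optimality is possible. One-bit level-triggered sampling achieves it whenever it is possible. In every other case it achieves the optimum mean excess delay with the exact constant. We have not determined the best bounded excess in the summable case. Our lower bounds do not cover feedback, or transmission times tailored to a known $\alpha$.

## Appendix A

In Appendices A–C we write $\gamma=e^{-1/n}$ and
$$\langle v_t\rangle=(1-\gamma)\sum_{t\ge0}\gamma^tv_t=\mathsf E\,v_{\lfloor X/I\rfloor}$$
for a deterministic sequence $v_t$. Thus (12) reads $\langle\mathsf E_iN_t\rangle\le Rn$.

We first examine the allocation (10) under the hypotheses of Theorem 2. Put
$$\kappa=\sqrt{\lambda n},\qquad A_k=nI_k\min(1,z_k^2),\qquad\zeta=\Big(\sum_{k>\kappa}I_k\Big)^{1/2}.$$
We call the SUs in $\mathcal W_n=\{k>\kappa:A_k\le\zeta\}$ *weak*.

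**Lemma 3.**

*(a) With absolute constants, $F_n\asymp\sum_kA_k\asymp n\sum_kI_kV(z_k)=F_n+R\kappa^2$, and $A_k\asymp\min(nI_k,\kappa\sqrt{I_k})$.*

*(b) We have $\kappa=O(\sqrt n)$, $\kappa\to\infty$, $F_n\to\infty$ and $F_n=o(n)$.*

*(c) We have $\zeta\to0$, $\sup_kI_k/A_k\to0$ and $\sum_{k\notin\mathcal W_n}A_k=o(\kappa^2)=o(F_n)$.*

*Proof.* Part (a) follows from (8)–(10).

Since $\nu\le1/p$, (10) gives $Rn\le nI/\lambda$. Hence $\lambda\le I/R$ and $\kappa=O(\sqrt n)$. For fixed $k$ it follows that $z_k\to0$ and $\nu(z_k)\sim n\sqrt{I_k}/(\sqrt6\,\kappa)$. By (10), for every $K$,
$$\liminf_n\sqrt6R\kappa\ge\sum_{k\le K}\sqrt{I_k}.$$
So $\kappa\to\infty$, and $F_n\to\infty$ by (a). Also $A_k/n\le\min(I_k,C\kappa\sqrt{I_k}/n)$, so $F_n=o(n)$ by dominated convergence.

The first two claims of (c) follow from (a) and (b). For the third, (a) and the Cauchy–Schwarz inequality give
$$\sum_{k\notin\mathcal W_n}A_k\le C\kappa\sum_{k\le\kappa}\sqrt{I_k}+\frac1\zeta\sum_{k>\kappa}A_k^2\le C\kappa^{3/2}+C\kappa^2\zeta .\qquad∎$$

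**Lemma 4.** *Fix $Z$. Let SU $k$ run Algorithm 1 with $\Delta=z\sqrt{nI_k}$, where $z\le Z$. As $\Delta\to0$ and $a=I_k/\Delta^2\to0$, we have, uniformly in $z$ and under every $\mathsf Q_s$,*
$$\langle\mathsf EN^k_t\rangle=\nu(z)\{1+o(1)\},\qquad\tfrac12\langle\mathsf E(q^k_t)^2\rangle=nI_k\,g(z)\{1+o(1)\}.$$

*Proof.* Put $y_t=q^k_t/\Delta$, $\xi=l^k_{t+1}/\Delta$ and $j=N^k_{t+1}-N^k_t$. By (2),
$$\mathsf E\xi=o(a),\qquad\mathsf E\xi^2=2a+o(a),\qquad\mathsf E|\xi|^3=O(a^{3/2}).$$
Let $f$ be even, with $f(0)=0$ and with its first three derivatives bounded. Taylor's formula gives
$$\mathsf Ef(y_t+\xi)-\mathsf Ef(y_t)=a\,\mathsf Ef''(y_t)+o(a).$$
If $j\ge1$, then $|y_t+\xi|-1$, $j-1$ and $|y_{t+1}|$ all lie in $[0,|\xi|]$. Hence in all cases
$$f(y_{t+1})-f(y_t+\xi)=-f(1)\,j+O(|\xi|\mathbb 1_{\{j\ge1\}}).$$
Splitting at $|\xi|=a^{1/8}$ gives $\mathsf E[|\xi|;j\ge1]\le a^{1/8}\mathsf Ej+O(a^{5/4})$.

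We now add the two relations and apply $\langle\cdot\rangle$. When $v_0=0$, we have $\langle v_{t+1}-v_t\rangle=(e^{1/n}-1)\langle v_t\rangle$, and here $1/n=az^2$. Lemma 1 gives $z^2\langle\mathsf EN^k_t\rangle=O(1)$. After division by $a$, we obtain
$$z^2f(1)\langle\mathsf EN^k_t\rangle=\langle\mathsf E(f''-z^2f)(y_t)\rangle+o(1).$$

On $[-1,1]$, take first $f(y)=(\cosh zy-1)/z^2$, and then $f(y)=(\cosh zy-1-z^2y^2/2)/z^4$. Both extend to $\mathbb R$ with derivative bounds uniform in $z\le Z$. They satisfy $f''-z^2f=1$ and $f''-z^2f=y^2/2$, respectively. The first choice gives the first claim. The second gives $\langle\mathsf Ey_t^2\rangle/2=g(z)/z^2+o(1)$, and $g(z)/z^2$ is bounded away from zero. ∎

*Proof of the upper bound in Theorem 2.* Fix $Z\ge1$. Active SUs satisfy $A_k\le\Delta_k^2\le Z^2A_k$. By Lemma 3(c), Lemma 4 applies uniformly to the active weak SUs. Denote their set by $\mathcal A$, the set of other active SUs by $\mathcal B$, and the set of SUs switched off by $\mathcal O$.

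*Number of messages.* The SUs in $\mathcal A$ contribute at most $\{1+o(1)\}Rn$ to the left side of (12). By Lemma 1, those in $\mathcal B$ contribute at most
$$C\sum_{k\in\mathcal B}\big(z_k^{-2}+\sqrt{nI_k}\,z_k^{-1}\big).$$
Since $p\le z^4/24$, we have $z_k^{-2}\le\Delta_k^2/(24\lambda)$. Lemma 3(c) then gives $\sum_{\mathcal B}z_k^{-2}=o(\kappa^2/\lambda)=o(n)$. The second sum is $o(n)$ by the Cauchy–Schwarz inequality. Thus (12) holds up to a factor $1+o(1)$.

*Delay.* Let $s=1/(In)$. Since $X$ is exponential,
$$\mathsf E_1\mathcal T_X\le\sum_{t\ge0}\mathsf P_1(X>\Lambda_t)\le\sum_{t\ge0}\prod_k\mathsf E_1e^{-s\Lambda^k_t}. \tag{14}$$
For an active SU, define
$$J^k_t=\log\mathsf E_1[e^{-q^k_t}\mid\mathcal G^k_t]+\mathsf E_1[q^k_t\mid\mathcal G^k_t]\ge0 .$$
A change of measure, (6) and Jensen's inequality give
$$\mathsf E_1e^{-s\Lambda^k_t}=M_k(s)^t\,\mathsf E^{\mathsf Q_s}\!\left[\frac{(\mathsf E_1[e^{-q^k_t}\mid\mathcal G^k_t])^s}{\mathsf E_1[e^{-sq^k_t}\mid\mathcal G^k_t]}\right]\le M_k(s)^t\,\mathsf E^{\mathsf Q_s}e^{sJ^k_t}.$$
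Hoeffding's lemma gives $J^k_t\le\Delta_k^2/2$. Given $\mathcal G^k_t$, the laws of $q^k_t$ under $\mathsf P_1$ and $\mathsf Q_s$ have a density ratio of at most $e^{2\Delta_k}$. Using $\log v\le v-1$, we therefore also have
$$J^k_t\le\mathsf E_1[\varphi(q^k_t)\mid\mathcal G^k_t]\le\tfrac12e^{3\Delta_k}\,\mathsf E^{\mathsf Q_s}[(q^k_t)^2\mid\mathcal G^k_t].$$
For $k\in\mathcal A$, the first bound implies $e^{sJ^k_t}\le1+\{1+o(1)\}sJ^k_t$. By (2), the product in (14) is thus at most $\gamma^t\exp(Ct/n^2+sm_t)$, where
$$m_t=\frac{1+o(1)}2\sum_{k\in\mathcal A}\mathsf E^{\mathsf Q_s}(q^k_t)^2+\frac12\sum_{k\in\mathcal B}\Delta_k^2+t\sum_{k\in\mathcal O}I_k .$$

By Lemma 3, the exponent $v=Ct/n^2+sm_t$ is $O\big((F_n/n)(1+t/n)\big)$, and $F_n/n\to0$. Inserting $e^v\le1+v+v^2e^v$ in (14) yields
$$\mathsf E_1\mathcal T_X\le n+\{1+o(1)\}\langle m_t\rangle/I+O(1+F_n^2/n).$$
For $k\in\mathcal O$ we have $1\le g(z_k)/g(Z)$. Lemmas 3 and 4 therefore give $\langle m_t\rangle\le\{1+o(1)\}F_n/g(Z)$. By (5),
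$$\mathsf ED(X)\le\{1+o(1)\}\,\frac{F_n}{I\,g(Z)} .$$

To satisfy (12) exactly, use the design for $R'=R/(1+\varepsilon)$, with multiplier $\lambda'$. The minimizing property stated after (11), together with Lemma 3(a), gives
$$F_n(R')\le F_n(R)+\lambda'(R-R')n\le F_n(R)+C\varepsilon F_n(R').$$
Letting $\varepsilon\to0$ and $Z\to\infty$ sufficiently slowly completes the proof. ∎

## Appendix B

For the lower bound, we reveal to the FC all observations of SU $k$ up to its most recent transmission. In this appendix, $\mathcal G^k_t$ denotes this enlarged history, including the seed and the time of that transmission. We put
$$\Lambda^k_t=-\log\mathsf E_1[e^{-L^k_t}\mid\mathcal G^k_t],\qquad Y^k_t=L^k_t-\Lambda^k_t,\qquad\psi_d(y)=\tfrac12\min(y^2,d^2).$$
The first lemma replaces the FC's stopping time by an independent time.

**Lemma 5.** *For each $n$, let $\mathcal W$ be a set of SUs and let $d_k>0$ for $k\in\mathcal W$. Put $B=\sum_{\mathcal W}d_k^2$. Suppose that, as $n\to\infty$,*
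$$\sup_{\mathcal W}d_k\to0,\qquad\sum_{\mathcal W}I_k\to0,\qquad B\to\infty,\qquad B=o(n).$$
*Then, uniformly over all samplers and tests,*
$$I\,\mathsf ED(X)\ge\sum_{k\in\mathcal W}\langle\mathsf E_1\psi_{d_k}(Y^k_t)\rangle-o(B).$$

*Proof.* Let $h_t=\sum_{\mathcal W}\psi_{d_k}(Y^k_t)$, so that $0\le h_t\le B/2$. We may assume $I\,\mathsf ED(X)\le B$. By discarding a negligible tail, we may also assume that $\mathcal W$ is finite.

Reveal all observations of the SUs outside $\mathcal W$. The resulting filtration $\mathcal G_t$ has LLR $L_t-\sum_{\mathcal W}Y^k_t$. Choose integers $w$ such that
$$B=o(w),\qquad w=o(n),\qquad w\sum_{\mathcal W}I_k=o(B).$$
Let $U$ be uniform on $\{0,\dots,w-1\}$ and independent of everything else.

*Step 1: the excess delay controls $h$ shortly after stopping.* Fix $x$ such that $\mathcal T=\mathcal T_x$ has finite mean. Wald's identity, (4) and (5) give
$$\sum_{\mathcal W}\mathsf E_1Y^k_{\mathcal T}\le I\,\mathsf E_1\mathcal T-x+2\le I\,D(x)+C .$$
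Let $\sigma=\mathcal T+j$, with $j\ge0$ an integer. By independence of the SUs given the seed, $e^{-\Lambda^k_\sigma}=\mathsf E_1[e^{-L^k_\sigma}\mid\mathcal G_\sigma]$. Thus $\Lambda^k_\sigma$ is integrable, because it is at most $\mathsf E_1[L^k_\sigma\mid\mathcal G_\sigma]$ and $\mathsf E_1e^{-\Lambda^k_\sigma}\le1$. Also $\mathsf E_1e^{-Y^k_\sigma}=1$.

Since $e^{-\Lambda^k_t}$ is a $\mathsf P_1$-martingale, Jensen's inequality gives $\mathsf E_1\Lambda^k_\sigma\ge\mathsf E_1\Lambda^k_{\mathcal T}$. Therefore
$$\mathsf E_1\varphi(Y^k_\sigma)=\mathsf E_1Y^k_\sigma\le\mathsf E_1Y^k_{\mathcal T}+jI_k .$$
For $d<1$ we have $\varphi\ge(1-d)\psi_d$. Summing over $k$ and averaging over $X$ and $U$, we obtain
$$\mathsf E_1h_{\mathcal T_X+U}\le I\,\mathsf ED(X)+o(B). \tag{15}$$

*Step 2: the test stops near $\rho_x$.* Splitting according to the decision and using $y^+\le e^y$ gives
$$\mathsf E_1(x-L_{\mathcal T})^+\le e^x\,\mathsf P_0(\delta_x=1)+x\,\mathsf P_1(\delta_x=0)+\mathsf E_1e^{-L_{\mathcal T}}\le3 .$$
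By the strong Markov property and (3), $\mathsf E_1(\rho_x-\mathcal T)^+\le C$. Hence
$$\mathsf E_1|\mathcal T-\rho_x|=\mathsf E_1\mathcal T-\mathsf E_1\rho_x+2\,\mathsf E_1(\rho_x-\mathcal T)^+\le D(x)+C .$$
Let $\mathcal D$ consist of the seed and all observations at all times. Shifting $U$ by $j$ changes its law by at most $|j|/w$ in total variation. So the conditional laws of $\mathcal T_X+U$ and $\rho_X+U$ given $\mathcal D$ are at mean total variation distance at most $(\mathsf ED(X)+C)/w$, which tends to zero.

*Step 3: $\rho_X+U$ is nearly independent of the data.* Let $\bar L_t=\max_{j\le t}L_j$. For $t\ge w$,
$$\mathsf P_1(\rho_X+U=t\mid\mathcal D)=\frac1w\Big(e^{-\bar L_{t-w}/(In)}-e^{-\bar L_t/(In)}\Big).$$
Take $t=\lfloor nv\rfloor$ with $v>0$ fixed. By time reversal, the variables $\bar L_t-L_t$ are tight. The law of large numbers then gives $\bar L_t/n\to Iv$ and $(\bar L_t-\bar L_{t-w})/w\to I$ in probability. Hence
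$$n\,\mathsf P_1(\rho_X+U=\lfloor nv\rfloor\mid\mathcal D)\to e^{-v}\quad\text{in probability.}$$
Both sides are probability densities in $v$. By Scheffé's argument, their mean $L^1$ distance tends to zero.

Together with Step 2, this shows that the conditional law of $\mathcal T_X+U$ given $\mathcal D$ is at mean total variation distance $o(1)$ from the geometric law $(1-\gamma)\gamma^t$. The process $h$ is determined by $\mathcal D$ and bounded by $B/2$. Thus $\mathsf E_1h_{\mathcal T_X+U}=\langle\mathsf E_1h_t\rangle+o(B)$, and (15) finishes the proof. ∎

The second lemma bounds what a single SU can convey, including through its silence. Let $f^\sharp$ denote the symmetric decreasing rearrangement of $f$. For nonnegative functions on $\mathbb R$ vanishing at infinity, the Hardy–Littlewood and Riesz inequalities [17, Theorems 3.4 and 3.7] state that
$$\int f_1f_2\le\int f_1^\sharp f_2^\sharp,\qquad\int f_1\,(f_2*f_3)\le\int f_1^\sharp\,(f_2^\sharp*f_3^\sharp). \tag{16}$$

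**Lemma 6.** *Fix $Z$. Let $d=z\sqrt{nI_k}$ with $z\le Z$, and put $\nu_k=\langle\mathsf E_1N^k_t\rangle$. As $I_k\to0$ and $a=I_k/d^2\to0$, we have, uniformly in $z$ and over all samplers,*
$$\langle\mathsf E_1\psi_d(Y^k_t)\rangle\ge nI_k\{V(z)-p(z)\nu_k\}-o(d^2).$$

*Proof. Step 1: a comparison function.* Put
$$\omega=\frac{V(z)+p(z)}{z^2}=\frac12-\frac{z\coth z-1}{z^2}\in(0,\tfrac12),\qquad r(y)=\omega-\psi_1(y).$$
Define $u(y)=0$ for $|y|>1$, and
$$u(y)=\frac{1-y^2}{2z^2}-\frac{\cosh z-\cosh zy}{z^3\sinh z},\qquad|y|\le1 .$$
The function $u$ is $C^1$, even and nonincreasing in $|y|$, with $u(0)=p(z)/z^4\le1/24$. The expression $u''-z^2u+r$ vanishes for $|y|<1$ and is negative for $|y|>1$.

Let $G_b$ be the $N(0,2b)$ density. Apply Itô's formula to $u$, with discount rate $z^2$, along a Brownian motion of variance $2t$. Since $r$ is bounded and Lipschitz, we obtain for $b\le1$
$$u\ge b\,(r-C\sqrt b)+e^{-z^2b}\,G_b*u, \tag{17}$$
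where $C$ depends only on $Z$.

For integrable $f\ge0$, let $\Phi(f)=\int f^\sharp u$. The function $u$ is a mixture of indicators of symmetric intervals, with total weight $u(0)$. Moreover, $\int_{-y}^yf^\sharp=\sup_{|E|=2y}\int_Ef$. It follows that $\Phi$ is monotone, translation invariant and $u(0)$-Lipschitz in $L^1$. Applying (16) to each set $E$ gives
$$\Phi(f*G_b)\le\int f^\sharp\,(G_b*u). \tag{18}$$

*Step 2: one interval between transmissions.* Start at time $0$ or at a transmission time, and condition on the seed and the past. Let $y_t$ be the subsequent LLR increment divided by $d$. Let $\tau\in[1,\infty]$ be the time until the next transmission. On $\{\tau>t\}$, the FC has learned only that $\tau>t$. The normalized error $Y^k/d$ therefore equals $y_t-c_t$ for some deterministic sequence $c_t$.

Fix a small $\beta>0$, and put $m=\lceil\beta/a\rceil$ and $b=ma$. Since $az^2=1/n$, we have $e^{-z^2b}=\gamma^m$. Let $H$ be the law of a centered sum of $m$ increments of $y$. By (2) and Lyapunov's theorem, the Wasserstein-1 distance between $H$ and $G_b$ tends to zero. If $G$ is the $N(0,\beta^2)$ density, it follows that
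$$\|G*H-G*G_b\|_1=o(1).$$

Fix $i\in\{0,\dots,m-1\}$ and put $t_j=i+jm$. Let $\mu_j$ be the law of $y_{t_j}-c_{t_j}$ restricted to $\{\tau>t_j\}$. Write $|\mu_j|$ for its mass, and let $f_j=\mu_j*G$. The increments after $t_j$ are independent of the past, so $f_{j+1}$ is bounded above by a translate of $f_j*H$. By (18),
$$\Phi(f_{j+1})\le\int f_j^\sharp\,(G_b*u)+o(1)|\mu_j| .$$
Up to an additive constant, $r$ is nonnegative, symmetric decreasing and compactly supported. Hence (16) gives
$$\int f_j^\sharp r\ge\int f_jr\ge\int r\,d\mu_j-\beta|\mu_j| .$$
Integrating (17) against $f_j^\sharp$, we conclude that
$$\Phi(f_j)-\gamma^m\Phi(f_{j+1})\ge b\int(r-\varepsilon)\,d\mu_j,\qquad\varepsilon=C\sqrt\beta+o(1).$$
Multiply by $\gamma^{t_j}/m$ and sum over $j$ and $i$. Since $\Phi(f_0)\le u(0)$, the result is
$$a\sum_{t\ge0}\gamma^t\,\mathsf E_1[r(y_t-c_t)-\varepsilon;\ \tau>t]\le u(0). \tag{19}$$

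*Step 3: summation over intervals.* Multiply (19) by $\gamma^\sigma$, where $\sigma$ is the start of the interval. Take expectations and sum over all intervals. The expected sum of the factors $\gamma^\sigma$ is at most $1+\nu_k$. Since $(1-\gamma)/a\le z^2$, we obtain
$$\omega-\varepsilon-\frac{\langle\mathsf E_1\psi_d(Y^k_t)\rangle}{d^2}\le\frac{p(z)}{z^2}(1+\nu_k).$$
Substitute the value of $\omega$, use $d^2/z^2=nI_k$, and let $\beta\to0$. ∎

*Proof of the lower bound in Theorem 2.* Fix $Z\ge1$. For $k\in\mathcal W_n$, put $z'_k=\min(z_k,Z)$ and $d_k=z'_k\sqrt{nI_k}$. Then $A_k\le d_k^2\le Z^2A_k$. By Lemma 3, Lemmas 5 and 6 apply, with $B\asymp F_n$.

We have $nI_kp(z'_k)\le\lambda$ and $V(z'_k)\ge V(Z)V(z_k)$. Also $\sum_k\nu_k\le Rn$ by (12). Using Lemma 3(a) and (c), we get
$$\begin{aligned}
I\,\mathsf ED(X)&\ge V(Z)\sum_{k\in\mathcal W_n}nI_kV(z_k)-\lambda Rn-o(F_n)\\
&=V(Z)(F_n+R\kappa^2)-R\kappa^2-o(F_n)\\
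&\ge F_n-C\{1-V(Z)\}F_n-o(F_n),
\end{aligned}$$
where $C$ is absolute. Let $n\to\infty$ and then $Z\to\infty$. ∎

## Appendix C

*Proof of Corollary 1.* The first claim is Theorem 1. By Theorem 2, it remains to evaluate $F_n$.

Let $\eta=2$ and $K=n\sqrt c/\kappa$. Then $K\to\infty$, and $p(z_k)=(k/K)^2\{1+o(1)\}$ as $k\to\infty$. For fixed $\varepsilon>0$, the indices $k>\varepsilon K$ contribute $O(K)$ to $\sum_k\nu(z_k)$ and $O(n/K)$ to $F_n$. For the other indices, use the expansions of $\nu,g,p$ at zero, and then let $\varepsilon\to0$. This gives
$$Rn\sim\frac{K\log K}{\sqrt6},\qquad F_n\sim\frac{cn\log K}{\sqrt6\,K}.$$
Hence $\log K\sim\log n$ and $F_n\sim c(\log n)^2/(6R)$.

Let $1<\eta<2$. Consider a multiplier $\lambda=\ell cn^{1-\eta}$ with $\ell$ fixed, and define $z(v)$ by $p(z(v))=\ell v^\eta$. With $v=k/n$, the sums in (10) and (11) become Riemann sums dominated by a multiple of $\min(v^{-\eta/2},v^{-\eta})$. Integration by parts and (8) give
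$$\frac1n\sum_k\nu(z_k)\to\int_0^\infty\nu(z(v))\,dv=\ell^{-1/\eta}\Gamma_\eta,$$
$$\frac{n\sum_kI_kg(z_k)}{cn^{2-\eta}}\to\int_0^\infty v^{-\eta}g(z(v))\,dv=\frac{\ell^{1-1/\eta}\,\Gamma_\eta}{\eta-1}.$$
Both sums are monotone in $\ell$. So (10) forces $\ell\to(\Gamma_\eta/R)^\eta$, and the stated formula follows. ∎

*Proof of Corollary 2.* For the first part, take $\mathcal W=\{k:nI_k\le1/\log n\}$, $z=1$ and $d_k^2=nI_k$. Then $B=n^{1/\eta-o(1)}$. Lemma 1 gives $\nu_k=O(1/\log n)$ on $\mathcal W$. Lemmas 5 and 6 yield $I\,\mathsf ED(X)\ge\{V(1)-o(1)\}B$.

For the second part, fix a large $A$ and take
$$\mathcal W=\{k:(\log n)^3<k\le n/(\log n)^2\},\qquad T_k=\lceil k(\log n)/R\rceil,\qquad d_k^2=AI_kT_k .$$
Lemma 5 applies with $B\asymp(\log n)^2$. Let $v^k_t$ be the time since the last transmission of SU $k$, or since time $0$ if there has been none. Given the seed, $v^k_t$ is deterministic, and $Y^k_t$ is a sum of $v^k_t$ independent LLR increments.

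Condition on all but $v=\min(v^k_t,T_k)$ of these increments. By (2), their centered sum divided by $\sqrt{I_kT_k}$ is within $o(1)$ of $N(0,2v/T_k)$ in Wasserstein-1 distance, uniformly in $v\le T_k$. For a Gaussian variable of given variance, the mean of $\psi_d$ is smallest when the variable is centered, by (16). Since $\psi_d(y)\ge y^2/2-y^4/(2d^2)$, we obtain
$$\mathsf E_1\psi_{d_k}(Y^k_t)\ge I_k\,\mathsf E\min(v^k_t,T_k)-\{6/A+o(1)\}I_kT_k .$$
Over one interval between transmissions, the sum of $(T_k-v^k_t)^+$ is at most $T_k(T_k+1)/2$. Hence
$$\langle\mathsf E\min(v^k_t,T_k)\rangle\ge T_k-\frac{(1+\nu_k)T_k(T_k+1)}{2n}.$$
Now $\sum_{\mathcal W}I_kT_k\sim c(\log n)^2/R$, and $I_kT_k(T_k+1)\sim c(\log n)^2/R^2$ uniformly on $\mathcal W$. Also $\sum_{\mathcal W}(1+\nu_k)\le\{1+o(1)\}Rn$. Lemma 5 therefore gives
$$I\,\mathsf ED(X)\ge\Big(\frac12-\frac6A-o(1)\Big)\frac{c(\log n)^2}R .$$
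Let $A\to\infty$ and compare with Corollary 1. ∎
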